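# The VC-Dimension of One-Variable Pattern Languages over Arbitrary Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $vcdws(n)$ be the least $m$ such that the erasing 1-variable pattern languages shatter some $n$ words of length at most $m$. Mitchell, Scheffer, Sharma and Stephan proved that $vcdws(n)=p_2p_3\cdots p_{n-1}$ over a unary alphabet, where $p_i$ is the $i$-th prime. They left open whether more letters permit shorter words. We show that they do, and we find the exact value: over every alphabet with at least two letters, $vcdws(n)=2p_1p_2\cdots p_{n-3}+4$ for all sufficiently large $n$. For nonerasing 1-variable patterns, this determines the witness size up to a factor polynomial in $n$.

## 1 Introduction

Pattern languages go back to Angluin [1], and their erasing variant to Shinohara [16]. The case of one variable has received particular attention in learning theory. Angluin gave a polynomial-time algorithm for finding descriptive 1-variable patterns, and Erlebach *et al.* [3] and Reischuk and Zeugmann [13] developed fast learners. Kearns and Pitt [6] obtained PAC-learners for a fixed number of variables under restrictions on the distribution.

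Mitchell, Scheffer, Sharma and Stephan [8] showed that one variable already gives unbounded VC-dimension. They measured its growth by the *witness size* $vcdws(n)$, the least length at which $n$ words can be shattered. Their Theorem 1 determines this function for erasing 1-variable patterns over a unary alphabet, and they asked whether larger alphabets make it smaller. For those alphabets their results give the unary value as an upper bound, and only a logarithmic lower bound. Their exponential lower bound needs a bounded number of variable occurrences, and the later estimates of Golovnev *et al.* [5] concern substring containment. We know of no subsequent progress on the question.

We answer it with an exact formula for large $n$. A second letter shortens the witnesses by a factor asymptotic to $(n\ln n)^2/4$, and further letters gain nothing.

The upper bound extends the prime-number construction of [8]. The lower bound is harder, because exponentially many patterns may generate a given word, and the order of their symbols now matters. We first show that patterns with a fixed number of variable occurrences realize only a small part of the subsets of a shattered set. This step uses the theorem of Nowotka and Saarela [11] on one-variable word equations. Many different numbers of occurrences are therefore needed, and this forces almost all the patterns to arise from one expression by substituting powers. It follows that all but three of the shattered words need a prime of their own. The remaining three account for the constants in the formula.

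## 2 Preliminaries

Let $\Sigma$ be the alphabet and $\epsilon$ the empty word. We put $P_j=p_1p_2\cdots p_j$, and $\log$ has base 2. Positions in words start at 0. The lengths of the longest common prefix and suffix are written $\operatorname{lcp}$ and $\operatorname{lcs}$. A *border* is a prefix that is also a suffix. The *root* of a nonempty word is the primitive word of which it is a power.

We write 1-variable patterns as
$$\pi=u_0Xu_1\cdots Xu_r,\qquad \sigma=v_0Xv_1\cdots Xv_s\qquad (u_i,v_i\in\Sigma^*).$$
The *degree* of $\pi$ is $r$, its language is $L(\pi)=\{\pi(h):h\in\Sigma^*\}$, and $C=|\pi(\epsilon)|$. Degree 0 is permitted, but such a pattern generates only one word, and the lemmas below concern positive degrees. If $w=\pi(h)$, then $h$ is the *value* of $w$.

Two words *branch* under $\pi$ if neither value is a prefix of the other. A sequence of words is a *chain* under $\pi$ if each value is a proper border of the next.

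For $w\ne w'$, let $D(w,w')$ be the absolute difference of their lengths if this is nonzero, and their Hamming distance otherwise. The degree of any pattern generating both words divides $D(w,w')$.

**Shapes and Skeletons.** Let $F$ be the free group on $\Sigma$, and extend length additively to $F$ by $|a^{-1}|=-1$. Two patterns have the same *shape* if $\sigma=\pi(\alpha X\beta)$ in $F*\langle X\rangle$ for some $\alpha,\beta\in F$. To *absorb* a common prefix $\alpha$ or suffix $\beta$ of some values is to pass to $\pi(\alpha X)$ or $\pi(X\beta)$.

For $r\ge2$, let $k\le r$ be largest with $u_1=\dots=u_{k-1}$, so that $k\ge2$. Put
$$\theta=k/r,\qquad c=r|u_1|-C.$$
These numbers depend only on the shape. If $w$ has value $h$, we call $y=hu_1$ its *step*. Absorbing replaces a step by a conjugate word, and
$$r|y|=|w|+c,\qquad k|y|=\theta(|w|+c)\le2|w|. \tag{1}$$
The shape of $\pi$ contains exactly one group element beginning with $XX$, namely
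$$\pi^\natural=\pi(u_0^{-1}Xu_0u_1^{-1})=X^{k_1}g_1\cdots X^{k_j}g_j,$$
where $k_1=k$ and $g_1,\dots,g_{j-1}\ne\epsilon$. Let $e=\gcd(k_1,\dots,k_j)$. The *skeleton* of $\pi$ is $\tau=X^{k_1/e}g_1\cdots X^{k_j/e}g_j$. Thus
$$\pi(h)=\tau\big((u_0hu_1u_0^{-1})^e\big). \tag{2}$$
For example, $bX^5aab$ and $baa(Xa)^6b$ both have skeleton $Xbaab$.

**Periods and Word Equations.** By the theorem of Fine and Wilf [4], a word with periods $p,q$ and length at least $p+q$ has period $\gcd(p,q)$. In particular, powers of distinct primitive words $\rho,\rho'$ share no prefix or suffix of length $|\rho|+|\rho'|$. We also use two standard facts about periods.

- **(P1)** Let $V$ have least period $p$. Occurrences of $V$ that start in an interval of length $|V|/2$ start at positions congruent modulo $p$, and lie in a single factor of period $p$.
- **(P2)** If two words share their first $p$ letters and their longest prefixes of period $p$ differ in length, then the smaller length is their $\operatorname{lcp}$.

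For an equation $\pi(X)=\sigma(X)$ with $\pi\ne\sigma$, the following results are known.

- **(E1)** If there are at least four solutions in $\Sigma^*$, the solution set is $(\alpha\beta)^*\alpha$ for some primitive word $\alpha\beta$. This combines [11, Theorem 25] with the description of infinite solution sets in [7].
- **(E2)** If $\alpha\beta$ is primitive and two words in $(\alpha\beta)^+\alpha$ are solutions, then all words in this set are solutions [2]; see also [11, Lemma 7].

**Words as Polynomials.** We use a polynomial encoding as in Saarela [14]. Only finitely many letters will matter, and we regard them as distinct positive integers. Put $[a_0a_1\cdots]=\sum_i a_it^i$ for finite and infinite words. The rule $[gg']=[g]+t^{|g|}[g']$ extends the encoding to $F$, with Laurent polynomials as values. Then
$$[\pi(h)]=A_\pi(t^{|h|})+Q_\pi(t^{|h|})[h], \tag{3}$$
where $A_\pi(Z)=\sum_{j=0}^r t^{|u_0\cdots u_{j-1}|}Z^j[u_j]$ and $Q_\pi(Z)=\sum_{j=0}^{r-1}t^{|u_0\cdots u_j|}Z^j$.

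## 3 VC-dimension of erasing 1-variable pattern languages

The unary witness size is $P_{n-1}/2$. The following theorem shows that a second letter helps for every $n\ge4$.

**Theorem 1.** *Let $|\Sigma|\ge2$. The erasing 1-variable pattern languages satisfy $vcdws(n)\le2P_{n-3}+4$ for all $n\ge3$. There is an $n_0$, independent of $\Sigma$, such that*
$$vcdws(n)=2P_{n-3}+4\qquad\text{for all }n\ge n_0.$$

**Proof of the upper bound:** Put $P=P_{n-3}$ and take the $n$ words
$$w_0=baab,\quad z_1=(ba)^Pbaab,\quad z_2=ba^Paab,\quad x_i=(baa)^{P/p_i}baab\quad(1\le i\le n-3).$$
Their maximal length is $2P+4$. Given a subset $E$, let $e$ be the product of the $p_i$ with $x_i\notin E$, and choose a pattern from this table.

| $E\cap\{z_1,z_2\}$ | $w_0\in E$ | $w_0\notin E$ |
|---|---|---|
| $\{z_1,z_2\}$ | $bX^eaab$ | $b(aX)^eaab$ |
| $\{z_1\}$ | $X^ebaab$ | $(bX)^ebaab$ |
| $\{z_2\}$ | $baaX^eb$ | $baa(Xa)^eb$ |
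| $\emptyset$ | $baabX^e$ | $baab(aX)^e$ |

We have
$$(baa)^Nbaab=b(aab)^Naab=baa(baa)^Nb=baab(aab)^N.$$
Hence each pattern generates $x_i$ iff $e$ divides $P/p_i$, that is, iff $x_i\in E$.

The word $z_1=b(ab)^Paab$ is generated in the first two rows. It begins with $bab$, which excludes the last two. The word $z_2$ is generated in the first and third rows. It neither begins nor ends with $baab$, which excludes the others. Finally, the patterns of the left column generate $w_0$, while those of the right column have more than four constant letters. ∎

For $n=3$, each pattern in the table has just one variable occurrence. So that class has VC-dimension at least 3, and the value 2 stated without proof in [8, Theorem 3] needs correction.

Sections 4–7 prove the lower bound.

## 4 Comparing 1-variable patterns

We begin with the differences between patterns of one shape.

**Lemma 2.** *A word $w$ lies in $L(\pi)$ iff $w\in\pi(F)$ and $w$ passes three tests: it has prefix $u_0$, it has suffix $u_r$, and $|w|\ge C$. Consequently, patterns of one shape realize at most $n^4$ nonempty subsets of a set of $n$ words.*

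**Proof:** The conditions are necessary. Conversely, let $w=\pi(h)$ with $h\in F$ pass the tests. Then $\ell=|h|\ge0$. All exponents in $[w]-A_\pi(t^\ell)$ lie in $[\,|u_0|,|w|-|u_r|)$. The extreme exponents of $Q_\pi(t^\ell)$ are $|u_0|$ and $|w|-|u_r|-\ell$. By (3), all exponents of $[h]$ lie in $[0,\ell)$.

The contributions of the constants and variable occurrences to (3) therefore have disjoint supports. So $[h]=[g]$ for a factor $g$ of $w$ of length $\ell$, and $w=\pi(g)$.

For the count, fix one member of the subset. Each test then selects one of at most $n$ nested sets. ∎

Suppose that $w,w'$ branch under a pattern of degree at least 2, and absorb the longest common prefix of their values. The roots $\rho,\rho'$ of the resulting steps are the *roots of the pair*. They start at position $\operatorname{lcp}(w,w')$ and have different first letters. Since $u_1$ is a suffix of both steps, we now have $|u_1|<|\rho|+|\rho'|$.

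**Lemma 3.** *Let $w,w'$ branch under both $\pi$ and $\sigma$, where $r,s\ge2$.*

*(a) If each of $w,w'$ has the same step length under both patterns, the patterns have the same shape.*

*(b) Suppose that both patterns have the same $c$ and give the pair the same roots $\rho,\rho'$. If $\operatorname{lcm}(r,s)(|\rho|+|\rho'|)\le\min(|w|,|w'|)+c$, they have the same skeleton.*

**Proof:** Two patterns that agree on two substitutions with different first letters are identical, as one sees by comparing them from the left. Absorb the longest common prefixes of the values, so that $u_0=v_0$, and assume $|u_1|\ge|v_1|$.

(a) The steps coincide, so $u_1=\beta v_1$ for some word $\beta$. The patterns $\pi$ and $\sigma(X\beta)$ agree on the $\pi$-values of $w,w'$, and hence are identical.

(b) Put $\Lambda=\operatorname{lcm}(r,s)$. By (1), $\Lambda$ divides $(|w|+c)/|\rho|$. So some power $K$ of $\rho$ has length $(|w|+c)/\Lambda$. Define $K'$ likewise. By the size assumption, $u_1=\beta v_1$, $K=xu_1$ and $K'=x'u_1$, where $x,x'$ have different first letters. The patterns
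$$\pi\big((Xu_1)^{\Lambda/r-1}X\big)\quad\text{and}\quad\sigma\big((Xu_1)^{\Lambda/s-1}X\beta\big)$$
both map $x$ to $w$ and $x'$ to $w'$, so they are identical. Substituting $u_0^{-1}Xu_0u_1^{-1}$ gives $\pi^\natural(X^{\Lambda/r})=\sigma^\natural(X^{\Lambda/s})$. The skeletons therefore agree. ∎

**Lemma 4.** *Let $w,w'$ branch under $\pi$, where $r\ge2$, with roots $\rho,\rho'$. Let $R$ be the length of the longest factor of $w$ of period $|\rho|$ starting at $\operatorname{lcp}(w,w')$. Define $R'$ likewise.*

*(a) At least one of $|R-\theta(|w|+c)|$ and $|R'-\theta(|w'|+c)|$ is less than $|\rho|+|\rho'|$.*

*(b) If $|w|=|w'|$, then $c$ is determined by $w,w',\rho,\rho'$.*

**Proof:** (a) Absorb the longest common prefix, and let $y,y'$ be the steps. Then $R\ge k|y|-|u_1|$ and $R'\ge k|y'|-|u_1|$. Suppose that both $R>k|y|$ and $R'>k|y'|$. After the $k$-th variable occurrence, the two words then continue with $u_1$ followed by different letters. This forces $k<r$ and $u_k=u_1$, contrary to the choice of $k$.

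(b) We have $D(w,w')=(|w|+c)\delta$, where $\delta>0$ is the density of positions at which $\rho^\omega$ and $\rho'^\omega$ differ. ∎

For chains we count factors. Let $|w|_x$ be the number of occurrences of $x$ in $w$.

**Lemma 5.** *Let $w,w'$ be a chain under $\pi$, with values $h$ and $dh$. If $1\le|x|\le|h|$, then $|w'|_x-|w|_x$ is $r$ times the number of occurrences of $x$ in $d^\omega$ that start before position $|d|$.*

**Proof:** An occurrence of $x$ in $uhv$ lies in $uh$ or in $hv$. So $|uhv|_x-|h|_x$ depends only on $u,v$ and the first and last $|x|$ letters of $h$. Replacing the $r$ copies of $h$ by $dh$, one at a time, therefore adds $r(|dh|_x-|h|_x)$ occurrences. Since $h$ is a border of $dh$, the word $dh$ is a prefix of $d^\omega$, and the claim follows. ∎

We say that $\pi$ *pumps* a primitive word $\rho$ on $f_1,f_2,\dots$, listed by strictly increasing length, if the value $h_1$ of $f_1$ is a prefix of $\xi=\rho^\omega$ and all the values lie in $\rho^*h_1$. Define $\xi'$ by $h_1\xi'=\xi$. For an integer $L$, put $\ell=(L-C)/r$ and define a formal series with rational exponents by
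$$\Phi_\pi(L)=A_\pi(t^\ell)+Q_\pi(t^\ell)\big([\xi]-t^\ell[\xi']\big).$$
By (3), every $z=\pi(h)$ satisfies
$$[z]-\Phi_\pi(|z|)=Q_\pi(t^{|h|})\big([h\xi']-[\xi]\big). \tag{4}$$

**Lemma 6.** *Let $\pi,\sigma$ pump conjugate words $\rho,\rho'$ on $f_1,\dots,f_4$. Let $h_1,g_1$ be the two values of $f_1$, and put $\Lambda=\operatorname{lcm}(r,s)$. Then*
$$\pi(\rho^{j\Lambda/r}h_1)=\sigma(\rho'^{\,j\Lambda/s}g_1)\qquad\text{for all }j\ge2,$$
*and $\Phi_\pi=\Phi_\sigma$.*

**Proof:** Write $\rho=\alpha\beta$ and $\rho'=\beta\alpha$. The assertion for $j$ says that $(\beta\alpha)^{j-1}\beta$ solves
$$\pi\big((\alpha X)^{\Lambda/r}h_1\big)=\sigma\big((X\alpha)^{\Lambda/s}g_1\big).$$
Each $|f_i|-|f_1|$ is a multiple of $\Lambda|\rho|$. So $f_3,f_4$ provide two solutions with $j\ge2$, and (E2) provides the rest.

By (4), $\Phi_\pi(L)-\Phi_\sigma(L)$ now vanishes for arbitrarily large $L$. This difference is a finite sum $\sum_q a_qt^{qL}$ over rationals $q$, with series $a_q$ independent of $L$. If some $a_q$ were nonzero, the least such $q$ would contribute an uncancelled lowest term for large $L$. ∎

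## 5 Patterns with a fixed number of variable occurrences

From here to the end of Section 7, let $n$ be large, $P=P_{n-3}$ and $m=2P+3$. Note that $\log m=\Theta(n\log n)$. We assume for a contradiction that a set $W$ of $n$ words of length at most $m$ is shattered. All implied constants are absolute.

Put $B=2^{\lceil n^{0.75}\rceil}$ and $\nu=\lceil n^{0.26}\rceil$. By *few* we mean at most $B^{O(1)}$. An object is *pinned* if it belongs to a list of few possibilities that depends only on $W$.

**Lemma 7.** *If $r\ge2$ and $\nu$ words of $W$ branch pairwise under $\pi$, then $(\theta,c)$ is pinned.*

**Proof:** Call the words $w_i$, and absorb the longest common prefix of all their values. Then $|u_0|$ is the $\operatorname{lcp}$ of two of them, so the words $U_i=u_0^{-1}w_i=h_iu_1h_i\cdots$ are pinned. Let $y_i=h_iu_1$. If two of the lengths $|y_i|$ are pinned, Lemma 3(a) finishes the proof.

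Suppose first that $32|h_i|\le|u_1|$ for three indices. Choose a power of two $G$ with $4G\le|u_1|<8G$, and let $i,j$ be two of these indices. The factor $V$ at positions $[G,3G)$ of $U_i$ lies in $u_1$. It occurs in $U_j$ at $G+d$, where $d=|y_j|-|y_i|$ and $|d|<G/4$. Starting from these occurrences, the first mismatch is at $|y_i|+\lambda$ in $U_i$ and at $|y_j|+\lambda$ in $U_j$, where $\lambda=\operatorname{lcp}(U_i,U_j)$.

Extend both occurrences to the right as far as the least period of $V$ persists, up to positions $e_i,e_j$. These positions are pinned by (P1). If $e_j-e_i=d$, then $d$ is pinned, and hence so is the first mismatch. Otherwise (P2) gives $|y_i|+\lambda=e_i$ or $|y_j|+\lambda=e_j$. Thus one step length in every pair is pinned, and so two of the three are.

In the remaining case, $|y_i|<33|h_i|$ for all but two indices. For such an index, choose a power of two $G$ with $G\le|h_i|<2G$. Let $V$ be the prefix of $U_i$ of length $G$, and let $\rho_i$ be the prefix whose length is the least period of $V$. The word $\rho_i$ is primitive and pinned.

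Cover $[0,66G)$ by 132 intervals of length $G/2$. One of them contains $|y_i|$, where an occurrence of $V$ starts. This position is pinned if it is among the first $3B$ occurrences in its interval. By (P1), it is also pinned if the longest factors of period $|\rho_i|$ starting at 0 and at $|y_i|$ have equal lengths. We may assume that neither happens for $\nu-3$ indices. For these, (P1) and (P2) show that $y_i$ ends with $\rho_i^{3B}$ and that $h_i$ has period $|\rho_i|$.

As $\log m/\log B=o(\nu)$, three of these indices have lengths $|\rho_i|$ within a factor $B$ of each other. The three words $\rho_i$ are distinct, because the $w_i$ branch. Fine and Wilf's theorem gives $|u_1|<|\rho_i|+|\rho_j|\le2B|\rho_i|$. The prefix $h_i$ and the suffix $\rho_i^{3B}$ of $y_i$ thus overlap in a full period, and $y_i$ is a power of $\rho_i$.

Now $\theta(|w_i|+c)=k|y_i|$ is a multiple of $|\rho_i|$. Lemma 4(a) pins this number for one index in every pair, hence for two of the three words. If those two words have different lengths, the two numbers determine $\theta$ and $c$. Otherwise Lemma 4(b) pins $c$, and then $\theta$ is pinned as well. ∎

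**Lemma 8.** *For each $r\ge1$, the patterns of degree $r$ realize at most $2^{n^{0.81}}$ subsets of $W$.*

**Proof:** All patterns of degree 1 have the same shape, so let $r\ge2$. By Sauer's lemma [15], it suffices to show that these patterns shatter no $S\subseteq W$ of size $\lceil n^{0.8}\rceil$. We show that they realize only $o(2^{|S|})$ subsets of $S$.

The subsets with fewer than $\nu^3$ elements are within this bound. Patterns under which $\nu$ words branch pairwise have few shapes, by Lemma 7, (1) and Lemma 3(a). By reversal, the same holds if $\nu$ values are pairwise incomparable in the suffix order. By Lemma 2, these patterns realize few subsets.

In a partial order with no antichain of size $\nu$, every set of $N$ elements contains $N/\nu$ pairwise comparable ones. Applying this to the prefix and suffix orders, we see that each remaining pattern has a chain of $\nu$ words of $S$.

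Let $f_0$ be the first word of the chain, and absorb its value. Among the others, choose $b=\lceil\log^2n\rceil$ words $f_1,\dots,f_b$ whose differences $|f_i|-|f_0|$ are within a factor $B$. Their values $h_i$ have lengths $\ell_i=(|f_i|-|f_0|)/r$, with $\ell_b\le B\ell_1$.

There are few tuples $(f_0,\dots,f_b)$. For each, fix one pattern that leads to it, and let $V$ be its value of $f_b$. By Lemma 5, the value $h_{b-1}$ under any pattern with this tuple occurs in $V$. Classify the patterns by their tuple and by an interval of length $\ell_1$ in which such an occurrence starts. This gives few classes, so the classes containing only one shape realize few subsets.

Let $\pi,\sigma$ lie in one class and have different shapes, with values $h_i,g_i$. After possibly exchanging them, $h_{b-1}\beta=\alpha g_{b-1}$ with $|\alpha|=|\beta|\le\ell_1$. Since the values are borders of one another, $h_i=\alpha x_i$ and $g_i=x_i\beta$ for $1\le i<b$. The $x_i$ solve the nontrivial equation $\pi(\alpha X)=\sigma(X\beta)$. By (E1), the elements $x_ix_1^{-1}$ commute pairwise. So do the words $h_ih_1^{-1}$, and so do the words $g_ig_1^{-1}$. Hence every pattern in such a class pumps some $\rho$ on $f_1,\dots,f_{b-1}$.

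Apply Lemma 5 to $f_3,f_4$ and factors of length $(|f_3|-|f_1|)/r\ge2|\rho|$. It shows that $r,f_1,\dots,f_4$ determine $\rho$ up to conjugacy. By Lemma 6 they also determine the set
$$S\cap\{\pi(\rho^jh_1):j\ge2\}.$$
This set has at least $b-3$ elements and is contained in the realized subset. These classes therefore realize at most $n^42^{|S|-b+3}=o(2^{|S|})$ subsets. ∎

## 6 The structure of almost all patterns

For each $E\subseteq W$, fix $\pi_E$ with $L(\pi_E)\cap W=E$. Put $H=2^{\lceil n^{0.83}\rceil}$. An integer is *moderate* if it lies between $2^{n/2}$ and $m2^{-n/2}$. A set of integers is *rich* if it contains at least $2^{n-n^{0.82}}$ moderate ones. A class of patterns is rich if its set of degrees is rich.

We say that *almost all* $E$ have a property if there are at most
$$B^{O(1)}\,2^{\,n-n^{0.82}+n^{0.81}}$$
exceptions. By Lemma 8, we may discard the moderate-degree patterns of few classes that are not rich and still retain almost all $E$. Moreover, a property of almost all $E$ is satisfied by some $E$ even after $O(n^{0.75})$ memberships have been prescribed.

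Two arithmetic facts are needed. The first uses Ramanujan's method for bounding the divisor function [12].

**Lemma 9.** *(a) A positive integer with a rich set of divisors is at least $m/H$. In particular, a rich set of divisors of a positive integer at most $m$ has greatest common divisor at most $H$.*

*(b) Almost all $\pi_E$ have moderate degree.*

*(c) Fix a moderate $s$. The integers $r$ for which $\operatorname{lcm}(r,s)$ exceeds $m/H^4$ and divides some $D(w,w')$, with $w,w'\in W$, do not form a rich set.*

**Proof:** Let $\kappa=1/\log p_n$, and let $d(N)$ count the divisors of $N$. Then $d(N)/N^\kappa$ is a product of factors $(j+1)/q^{j\kappa}$, where $j$ is the exponent of the prime $q$ in $N$. Such a factor is at most 1 for $q>p_n$. It is at most $2/q^\kappa$ for $p_n^{0.6}\le q\le p_n$, since then $q^\kappa>3/2$. For smaller $q$ it is at most $O(\log n)\cdot2/q^\kappa$. Hence
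$$d(N)\le2^{\,n+n^{0.7}}(N/P_n)^\kappa. \tag{5}$$
This proves the first assertion of (a), even without requiring the divisors to be moderate. Dividing by the greatest common divisor gives the second.

For (b), let $|E|\ge2$. The degree $r$ divides some $D(w,w')\le m$. If $r$ is not moderate, then $r$ or $D(w,w')/r$ is below $2^{n/2}$. There are $O(n^22^{n/2})$ such degrees, and Lemma 8 applies.

In (c), $r$ is determined by $D(w,w')$, by the integer $D(w,w')/\operatorname{lcm}(r,s)<H^4$, and by $\gcd(r,s)$. By (5), this leaves at most $n^2H^4d(s)\le2^{n-\Omega(n/\log n)}$ possibilities. ∎

Suppose that integers $N_w\in[0,2m]$, at most one of them zero, are assigned to at least $n-1$ words of $W$. Call $w$ *dependent* if $\gcd\{N_v:v\in T_w\}$ divides $N_w$ for some set $T_w$ of at most $n^{0.75}$ other such words. A prime is *private* to $w$ if its exponent in $N_w$ is smaller than in every other $N_v$, where exponents in 0 are infinite. Different words have different private primes.

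**Lemma 10.** *If at most three words are dependent, then each of the others has a private prime, and there are at most $n-3$ others.*

**Proof:** For each prime power $Q$ dividing some nonzero $N_v$, let $S_Q=\{v:Q\nmid N_v\}$. There are at most $n^3$ such $Q$. Call $Q$ *small* if $1\le|S_Q|\le n^{0.3}$.

Let $w$ be neither dependent nor have a private prime. A random set of $\lceil n^{0.71}\rceil$ other words meets every $S_Q$ of size above $n^{0.3}$ with positive probability. Take such a set, and add one word other than $w$ from each small $S_Q$ that contains $w$. The gcd over the resulting set divides $N_w$. Since $w$ is not dependent, it must lie in $S_Q$ for at least $n^{0.75}/2$ small $Q$.

Suppose that there are $b\ge1$ such words. Then at least $bn^{0.45}/2$ small $Q$ have $|S_Q|\ge2$. In addition, at least $n-4-b$ small $Q$, belonging to distinct primes, have $|S_Q|=1$. Let $\Pi$ be the product over all small $Q$ of the prime underlying $Q$. Then
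$$\log\Pi\ge\log P_n-O(b\log n)+bn^{0.45}/2.$$
On the other hand, each small $Q$ divides all but $n^{0.3}$ of the nonzero $N_v$. Their geometric mean is therefore at least $\Pi^{1-n^{0.3}/(n-2)}$. Since $2m\le P_n$, we get $\log\Pi\le\log P_n+O(n^{0.3}\log n)$, a contradiction.

Finally, if $n-2$ words had private primes, the one with the least of these primes would have $N_w\ge P_{n-2}/2>2m$. ∎

We can now describe the patterns that do most of the shattering.

**Theorem 11.** *There are a skeleton $\tau$ and a set $T_0\subseteq W$ of at most eight words with the following property. For almost all $E$, if $|T_0\setminus E|\le1$, then $\pi_E$ has moderate degree and skeleton $\tau$.*

**Proof:** By Lemma 9(b), we consider only patterns $\pi_E$ of moderate degree. There are two cases.

**Case 1: No seven words of $W$ form a chain under a rich class of these patterns.** We discard all patterns that have a chain of seven words of $W$.

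*Roots are short and unique.* Given $\theta,c,w,w'$, form the class of patterns with invariants $\theta,c$ under which $w,w'$ branch and some $\nu$ words of $W$ branch pairwise. By Lemma 7 there are few nonempty classes. Discard those that are not rich.

Consider a rich class. Let $\Lambda$ be the lcm of its degrees, and put $M=|w|+c$. Then $\Lambda$ divides $M$ and $D(w,w')$, and $\Lambda\ge m/H$. The denominator of $\theta$ divides all the degrees, so it is at most $H$. Thus $M\le2mH$ by (1), and $k=\theta r\ge4$.

From position $\operatorname{lcp}(w,w')$, the word $w$ has period $M/r\le\theta M/4$ for at least $3\theta M/4$ letters. This holds for every degree $r$ of the class. By Fine and Wilf's theorem, all its patterns give the same root $\rho$. The length of $\rho$ divides every $M/r$, so
$$|\rho|\le M/\Lambda\le2H^2.$$
The steps have length at least $2^{n/2}/H>4H^2$. Hence $\rho$ is the same in all rich classes belonging to $w,w'$. The same holds for $\rho'$.

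The two steps share no suffix of length $4H^2$, so neither value is a suffix of the other. Carry out the same argument with all words reversed. After discarding its non-rich classes, any $\nu$ words with pairwise suffix-incomparable values also branch pairwise.

*Two patterns share branching words.* A remaining pattern cannot have $7\nu$ pairwise prefix-comparable values on $W$. Indeed, there is no chain of seven words, so $\nu$ of these values would be pairwise suffix-incomparable, and their words would branch. Thus any $N$ words of $W$ generated by the pattern include $N/(7\nu)$ that branch pairwise.

Fix a remaining pattern $\sigma=\pi_{E_0}$ with $|E_0|\ge n/3$, with invariants $\theta',c'$. Almost all $E$ satisfy $|E\cap E_0|\ge n/10$. For $\pi=\pi_E$, we then find $n/(490\nu^2)\ge\nu$ words that branch pairwise under both patterns. By Lemma 9(c), we may also assume $\operatorname{lcm}(r,s)\le m/H^4$.

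*The invariants agree.* Take four of these words, $w_1,\dots,w_4$. Let $R_{ij}$ be the number $R$ of Lemma 4 for the pair $w_i,w_j$. It is the same for $\pi$ and $\sigma$.

The steps of the four words are long powers of distinct primitive words of length at most $2H^2$. So all branching positions lie within $4H^2$ letters after $u_0$, and for fixed $i$ the numbers $R_{ij}$ differ by less than $4H^2$. By Lemma 4(a), all but at most one index $i$ satisfy
$$|\theta(|w_i|+c)-R_{ij}|<8H^2\quad\text{for every }j\ne i.$$
The same holds for $\sigma$. Hence for two words, say $w_1,w_2$,
$$|\theta(|w_i|+c)-\theta'(|w_i|+c')|<16H^2. \tag{6}$$

The lcms of the two classes belonging to $w_1,w_2$ both divide $D(w_1,w_2)$ and are at least $m/H$. Their gcd is therefore at least $m/H^2$, and it divides $|w_i|+c$ and $|w_i|+c'$. As $\theta,\theta'$ have denominators at most $H$, a nonzero difference in (6) would be at least $m/H^4$. So both differences vanish.

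If $|w_1|\ne|w_2|$, this gives $c=c'$. Otherwise Lemma 4(b) does. By Lemma 3(b), $\pi$ and $\sigma$ have the same skeleton. The theorem holds with $T_0=\emptyset$.

**Case 2: Words $f_0,\dots,f_6$ form a chain under a rich class.** The lcm of the degrees of this class is at least $m/H$ and divides all differences $|f_j|-|f_i|$. In particular, the values of $f_1,\dots,f_6$ have length at least $2^{n/2}/H\ge2H$.

*The class pumps a short word.* Let $1\le i<j\le6$. By Lemma 5, the numbers $|f_j|_x-|f_i|_x$ with $|x|=2H$ are nonnegative multiples of that lcm. Their sum is at most $m$. Thus the word $d^\omega$ of Lemma 5 has at most $H$ factors of length $2H$.

A periodic infinite word of least period $p$ has at least $\min(p,\lambda+1)$ factors of length $\lambda$ [9]. So $d^\omega$ has least period at most $H$. For a given pattern, all these infinite words begin with the value of $f_1$, and therefore coincide. Hence every pattern of the class pumps a word of length $p\le H$ on $f_1,\dots,f_6$. The factor counts determine this word up to conjugacy. By Lemma 6, all these patterns have the same function $\Phi$.

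For a pumping pattern, let $k'$ be the least $j\ge1$ such that $j=r$ or $u_j\xi\ne\xi'$. If $h\xi'=\xi$ and $|h|\ge p$, then
$$\operatorname{lcp}(\pi(h),u_0\xi)=k'|h|+\text{a constant}.$$
Here we use that distinct suffixes of $\xi$ differ within $p$ letters. Consequently, for $1\le i<j<l\le6$,
$$\operatorname{lcp}(f_j,f_l)-\operatorname{lcp}(f_i,f_j)=\frac{k'}r\big(|f_j|-|f_i|\big). \tag{7}$$
The ratio $k'/r$ is therefore constant on the class, and it is at least $1/H$ by Lemma 9(a). So the left side of (7) is at least $m/H^2$. By symmetry, the same bound holds with $\operatorname{lcs}$.

*Other patterns pump as well.* Call a pattern $\pi_E$ of moderate degree *admissible* if $E$ contains at least five of $f_1,\dots,f_6$. Let $f_i$ be the shortest of them. If two later ones $f_j,f_l$ branched, then
$$\operatorname{lcp}(f_j,f_l)<|u_0|+m/r\le\operatorname{lcp}(f_i,f_j)+m2^{-n/2},$$
contrary to the bound just obtained. The same argument applies to suffixes.

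The later words thus form a chain of at least four words, with values of length at least $2H$. By Lemma 5, the pattern pumps a conjugate of the same word on them. By Lemma 6, its function is $\Phi$. Applying (7) to three of these words gives $k'\ge r/H\ge2$. So every admissible pattern satisfies
$$\xi'=u_1\xi. \tag{8}$$

Call $z\in W$ *regular* if $[z]=\Phi(|z|)$, and *exceptional* otherwise. By (4), a word with value $h$ under an admissible pattern is regular iff $h\xi'=\xi$. The words $f_1,\dots,f_6$ are regular. If $\pi_E$ is admissible and $f_i\in E$ with $i\ge1$, then (4) shows that a regular word $z$ lies in $E$ iff
$$|z|\ge C\quad\text{and}\quad pr\text{ divides }|z|-|f_i|. \tag{9}$$

*At least two words are exceptional.* Suppose not. Every regular word is generated by some admissible pattern that also generates $f_6$. So their lengths, which are distinct, are congruent modulo $p$. Let $x$ be the shortest, and put $N_w=(|w|-|x|)/p$ for regular $w$.

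If some $w\ne x$ were dependent, we could choose an admissible $\pi_E$ with $T_w\cup\{x\}\subseteq E$ and $w\notin E$. By (9), $r$ would divide every $N_v$ with $v\in T_w$, hence $N_w$. Then (9) would put $w$ in $E$. Thus at least $n-2$ words are not dependent, contrary to Lemma 10.

*An exceptional word determines the skeleton.* Fix an exceptional $z$ and $i\in\{5,6\}$. Consider the admissible patterns that generate $z$ and $f_i$. By pumping, all of them generate the word $f$ with $[f]=\Phi(|f_i|+(2m)!)$.

Absorb the longest common prefix of the values of $z$ and $f$, and then the longest common suffix of what remains. The words $\xi,\xi'$ change to other suffixes of the same periodic word, while $\Phi$ and (8) are preserved. Let $h$ be the new value of $z$. Since $[z]\ne\Phi(|z|)$, equation (4) shows that $h,\xi,\xi'$ determine $Q_\pi(t^{|h|})$. They therefore determine its value at $t=1$, which is $r$. In particular, $h=\epsilon$ occurs for at most $p^2$ degrees, which we discard.

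The values of $z$ and $f$ now have different first letters and different last letters. So $u_0,u_r$ are fixed by $z,f$. The value of $f$ is longer than $p$, so $\xi,\xi'$ are fixed too. The word $h$ is a border of the fixed word $U=u_0^{-1}zu_r^{-1}$, and each border corresponds to at most one degree.

Cover the border lengths by $O(\log m)$ ranges $[G,3G/2]$, with $G$ an integer. Discard the ranges containing at most $H^2$ borders. In any other range, let $V$ be the prefix of $U$ of length $G$, and let $\eta$ be the prefix whose length is the least period of $V$. Apply (P1) to the suffix occurrences of these borders. Their lengths are congruent modulo $|\eta|$, so $G\ge2H^2|\eta|$. The longest border has a period at most $G/2$ that is divisible by $|\eta|$. Hence all borders in the range are prefixes of $\zeta=\eta^\omega$.

Discard the at most $p+2$ borders of the range with $\operatorname{lcp}(U,\zeta)-|h|<p+2|\eta|$. For any other, write $\zeta=h\zeta'$. Then $u_1h$ agrees with $\zeta'$ on $p+2|\eta|$ letters. If $|u_1|\ge p+|\eta|$, then (8) and Fine and Wilf's theorem give $\zeta'=\xi'$. The two values would then have the same last letter, which is excluded. So $|u_1|<p+|\eta|\le|h|$, and $\zeta'=u_1\zeta$.

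The step $y=hu_1$ is thus a power of $\eta$, and (4) becomes
$$[z]-\Phi(|z|)=Q_\pi(t^{|h|})\,(1-t^{|y|})\,([\zeta]-[\xi]).$$
Here $\zeta\ne\xi$, since their first letters differ. Divide by $(1-t)([\zeta]-[\xi])$ and evaluate the resulting polynomial at $t=1$. This shows that $\eta$ determines $M=r|y|=|z|+c$. Also $M\le2r|h|\le2m$.

Discard the ranges whose remaining degrees do not form a rich set. In the others, all degrees divide $M/|\eta|$. Lemma 9(a) gives $M\ge m/H$ and $|\eta|\le2H$. Since $G\ge2H^2$, Fine and Wilf's theorem shows that all these ranges have the same $\eta$. Hence all remaining patterns have the same $c$ and give the pair $z,f$ the same roots, of total length at most $3H$.

Perform these discardings for both values of $i$. Fix a remaining pattern $\sigma$ that generates $z,f_1,\dots,f_6$. By Lemmas 9(c) and 3(b), almost all admissible patterns generating $z$ have the skeleton of $\sigma$.

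Finally, take two exceptional words. Some remaining pattern generates both, so they determine the same skeleton. Let $T_0$ consist of these two words and $f_1,\dots,f_6$. ∎

## 7 The exact lower bound

**Proof of the lower bound in Theorem 1:** Let $\tau$ be given by Theorem 11. Call $\pi_E$ *typical* if it has moderate degree and skeleton $\tau$. There is a typical pattern generating any prescribed $O(n^{0.75})$ words of $W$ and omitting one other prescribed word.

By (2), every $w\in W$ equals $\tau(Y_w)$ for some $Y_w\in F$ that is conjugate to a word. This element is unique: free groups have a two-sided invariant order [10], and $\tau$ is strictly increasing in such an order.

Let $N_w$ be the largest $N$ for which $Y_w$ is an $N$-th power, with $N_w=0$ if $Y_w=\epsilon$. At most one $N_w$ is zero. By (1) and $e\le k$, we have $N_w\le|Y_w|\le2m$. For a typical pattern, (2) gives
$$w\in\pi(F)\iff e\mid N_w. \tag{10}$$

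*Three special words.* Let $w$ be dependent. Say that a typical pattern *rejects* $w$ if it generates $T_w$ but not $w$. By (10), $w\in\pi(F)$, so $w$ fails one of the tests of Lemma 2.

Suppose that $\pi$ rejects $w$ and generates $w'$, that $\sigma$ rejects $w'$ and generates $w$, and that both generate a third word. Their constant prefixes are comparable, and the shorter is a prefix of both $w$ and $w'$. So the two rejected words cannot both fail the prefix test. The same reasoning applies to the suffix and length tests.

It follows that at most three words are dependent. By Lemma 10 there are exactly three, and each word in the remaining set $W'$ has a private prime, which we fix. For each dependent word, choose a rejecting pattern that generates the other two. Name the words and patterns so that:

- $w_0$ fails the length test of $\pi_0$;
- $z_1$ fails the prefix test of $\pi_1$;
- $z_2$ fails the suffix test of $\pi_2$.

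Replacing one of these patterns by another such rejecting pattern does not change the test that fails. We have $|w_0|<|z_1|,|z_2|$. The numbers $N_{w_0},N_{z_1},N_{z_2}$ are divisible by all $n-3$ private primes, so each is zero or at least $P$.

*The factor 2.* First, $Y_{z_1}$ and $Y_{z_2}$ do not commute. Suppose they did, and write $z_j=\pi_1(h_j)$ with $h_1\in F$ and $h_2\in\Sigma^+$. Then $h_1u_1$ is an integer power of the root of $h_2u_1$. Since $|z_1|>|w_0|\ge C$, we have $|h_1|>0$. So $h_1$ is a word, contrary to $z_1\notin L(\pi_1)$.

Now let $u_i,r,e$ refer to $\pi_0$. The steps of $z_1,z_2$ have distinct roots $K_1,K_2$. From $P|K_j|\le|Y_{z_j}|\le2m$ we get $|K_j|\le4$, and hence $|u_1|<8$.

We have $w_0=\pi_0(h)$ for some $h\in F$ with $|h|<0$. Therefore
$$0\le|Y_{w_0}|<e|u_1|<8m2^{-n/2}<P.$$
This shows both that $u_1\ne\epsilon$ and that $Y_{w_0}=\epsilon$. The distinct roots $K_1,K_2$ thus end in the same letter, so one of them, $K_j$, has length at least 2. If $X$ occurs $d$ times in $\tau$, then $\tau(\epsilon)=w_0$ gives
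$$2P+3\ge|z_j|\ge2dN_{z_j}+|w_0|.$$
Consequently
$$\tau=Xw_0,\qquad |w_0|\le3,\qquad P\le N_{z_j}<2P. \tag{11}$$

*The shortest word.* By (11), $\pi_0=u_0(Xu_1)^{r-1}Xu_r$ and $w_0=u_0u_1^{-1}u_r$. Hence
$$\operatorname{lcp}(z_1,z_2)+\operatorname{lcs}(z_1,z_2)\ge|u_0|+|u_r|\ge|w_0|+1.$$
The constant prefix of $\pi_1$ is a prefix of $w_0$ and $z_2$, but not of $z_1$. Thus $\operatorname{lcp}(z_1,z_2)<|w_0|$. Likewise $\operatorname{lcs}(z_1,z_2)<|w_0|$.

These inequalities force $|w_0|=3$ and $\operatorname{lcp}(z_1,z_2)=\operatorname{lcs}(z_1,z_2)=2$. The constant prefix of $\pi_1$ and the constant suffix of $\pi_2$ are therefore both $w_0$. In particular, $z_2$ begins with $w_0$, while $z_1$ ends with $w_0$ and begins with its first two letters.

We may choose $\pi_1,\pi_2$ to generate any given $w\in W'$. So $w_0$ is a border of $w$. Hence $w=K^{N_w}w_0$ for a primitive word $K$ depending on $w$, and $w$ is a prefix of $K^\omega$.

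*A subset that cannot be realized.* Let $\pi$ now be any pattern with $L(\pi)\cap W=W'\cup\{w_0\}$. It has at most three constant letters. If $\pi=u_0Xu_1$, it generates $z_1$ when $|u_0|\le2$, and $z_2$ when $|u_0|=3$. So $r\ge2$.

We show that $r$ divides $N=N_w$ for every $w=K^Nw_0\in W'$. Write $w=\pi(h)$ and $w_0=\pi(h_0)$. Note that $N\ge8$, as $N$ is divisible by $n-4$ primes. The pattern has at most four maximal blocks of variables, so $w$ contains a power of $h$ of length at least $2|K|$. Fine and Wilf's theorem then gives $|h|\ge|K|$.

Thus $h$ begins with the conjugate $J=u_0^{-1}Ku_0$ of $K$. All occurrences of $h$ in $w$ start at positions congruent modulo $|K|$, so $hu_l=J^{i_l}$ for $1\le l<r$. Put $\gamma=h_0h^{-1}\in F$. The equation $w=K^Nw_0$ becomes
$$J^{i_1+\dots+i_{r-1}}=J^N\gamma J^{i_1}\gamma\cdots J^{i_{r-1}}\gamma.$$
This is a nontrivial relation between $\gamma$ and $J$, so they generate a cyclic subgroup of $F$. As $J$ is not a proper power, $\gamma=J^i$ for some integer $i$, and $N=-ri$.

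Let $q$ be a prime factor of $r$. It divides $N_w$ for every $w\in W'$. If $q$ is one of the fixed private primes, then $q^2$ divides $N_{z_j}$. This gives $N_{z_j}\ge2P$, contrary to (11). Otherwise, take the word $w\in W'$ with the least private prime. Its $N_w$ is divisible by $q$ and by the other $n-4$ private primes, so $N_w\ge P_{n-2}/3>2m$. This is again a contradiction.

Hence no $n$ words of length at most $2P+3$ are shattered. ∎

## 8 VC-dimension of nonerasing 1-variable pattern languages

In the nonerasing case, the value of the variable must be nonempty. Theorem 8 of [8] gives the upper bound $P_n$. Theorem 1 improves it and supplies a nearly matching lower bound.

**Theorem 12.** *For $|\Sigma|\ge2$ and all sufficiently large $n$, the nonerasing 1-variable pattern languages satisfy*
$$2P_{n-4}+4\le vcdws(n)\le2P_{n-2}+4.$$

**Proof:** For the upper bound, take the construction of Section 3 for $n+1$ words, omit $w_0$, and use the left column of patterns. All values are nonempty.

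For the lower bound, let $W$ be shattered and let $w$ be a shortest member. If a pattern with a variable generates $w$ without erasing, then $\pi(\epsilon)$ is shorter than $w$. Its erasing and nonerasing languages therefore agree on $W$, as they do for a pattern without variables. Hence the erasing languages shatter $W\setminus\{w\}$, and Theorem 1 applies. ∎

## 9 Conclusion

We have determined the witness size of the erasing 1-variable pattern languages over every nonunary alphabet for all large $n$. Equivalently, for large $m$ their VC-dimension on words of length at most $m$ is exactly
$$3+\max\{j:2P_j+4\le m\}.$$
This is asymptotic to $\ln m/\ln\ln m$ and exceeds the unary value by one or two.

The proof gives a very large threshold $n_0$, which we have not tried to estimate. Some threshold is necessary, since $aa,ab,bb$ are already shattered. The exact values for small $n$ and for nonerasing patterns remain open.
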